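\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{algorithm}
\allowdisplaybreaks

\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Nout}{\mathcal{N}_{\mathrm{out}}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\oneT}{\mathbf{1}^{\mathsf T}}

\begin{document}

\title{AsySPA in Logical Time: A Short Proof of Exact Convergence Over Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Zhang and You that their asynchronous subgradient-push algorithm (AsySPA) drives all nodes of a strongly connected digraph to one minimizer of a sum of convex functions, despite uneven update rates and bounded delays. The counter with which the algorithm selects its stepsizes is a logical clock. When the updates are grouped by this counter instead of by physical time, the execution becomes a synchronous recursion in which every local function receives exactly the same stepsize in every round. One contraction estimate and the usual subgradient inequality then prove the theorem. No virtual nodes, external ergodicity results or generalized subgradient method are required. The proof covers vector variables and non-monotone stepsizes, and it also recovers the known orders of convergence.
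\end{abstract}

\section{Introduction}
We consider $n$ nodes that minimize the sum of their private convex functions by passing messages along a directed graph (digraph). In the asynchronous subgradient-push algorithm (AsySPA) of Zhang and You \cite{ZY}, no node ever waits, and a node that has fallen behind compensates with a longer step. The main result of that work \cite[Theorem 3]{ZY} is \emph{exact convergence}: the estimates of all nodes tend to a common minimizer.\footnote{Statement numbers refer to the arXiv version of \cite{ZY}.} Our objective is a simpler proof of this theorem.

\subsection{Physical versus logical time}
Given a stepsize sequence $\rho(1),\rho(2),\ldots$, each node keeps the index $l_i$ of the first term that it has not yet spent, and writes this index on its messages. In an update, it finds the largest index $\widetilde l$ in its buffer and spends $\rho(l_i)+\cdots+\rho(\widetilde l)$.

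If the updates are listed by \emph{physical} time, the local functions appear in an irregular order and with unequal weights. Controlling this imbalance is the longest part of the proof in \cite{ZY}.

We list them by \emph{logical} time, assigning each update to round $\widetilde l$. Suppose, for example, that node $1$ of a two-node network has updated three times, in rounds $1,2,3$, when node $2$ first wakes up. If all messages have arrived, node $2$ updates in round $4$ with stepsize $\rho(1)+\cdots+\rho(4)$, and we charge one of these four terms to each of the rounds $1,\ldots,4$. If only the initial messages have arrived, its update belongs to round $1$, although it happens last. In both cases each node is eventually charged exactly $\rho(k)$ in round $k$, and there is no imbalance to control.

\subsection{Literature review}
Nedi\'c and Olshevsky \cite{NO15} obtained the synchronous subgradient-push algorithm from push-sum averaging \cite{KDG}, and Lin and Liu \cite{LL} later analyzed it through absolute probability sequences. Assran and Rabbat \cite{AR} showed that a direct asynchronous implementation is biased when the update rates differ. The AsySPA removes this bias.

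The closest work is the original proof \cite{ZY}, and we know of no other proof at the same level of generality. After a timing lemma, it has four stages.
\begin{enumerate}[label=(\alph*)]
\item The digraph is augmented with virtual nodes, and an ergodicity theorem for consensus with delays is imported from \cite{NO10}.
\item A perturbed push-sum estimate is stated, with its proof deferred to \cite{NO15}.
\item A convergence theorem is proved for a generalized subgradient method. Its proof tracks five remainder sequences and a boundary term, and ends with a variant of the supermartingale argument for errors of either sign.
\item Simultaneous updates are serialized, so that the AsySPA becomes an instance of that method.
\end{enumerate}

Augmented graphs also underlie the analyses in \cite{AR,TSS,ZY2,SOP}, which concern smooth objectives. Among these, Spiridonoff, Olshevsky and Paschalidis \cite{SOP} likewise accumulate skipped stepsizes, indexed by common time slots, for a strongly convex problem. We borrow from their analysis the device of correcting a node's state by the steps that it has yet to take. More recently, stepsizes have been rescaled to remove the same bias in a parameter-server model \cite{MMR}.

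\subsection{Contribution and organization}
Our contribution is to use the algorithm's own counter as the time index of the analysis. This gives an exact synchronous recursion (Lemma \ref{lem:sync}) and eliminates stages (c) and (d). The recursion acts on the messages that are actually pending, so \emph{every} entry of a sufficiently long product of its matrices is positive. Stages (a) and (b) then reduce to one elementary estimate (Lemma \ref{lem:cons}), which we prove in full.

The remaining ingredients are classical. Logical clocks and the causal order are due to Lamport \cite{La}, and counting the messages in transit as part of a global state goes back to Chandy and Lamport \cite{CL}. The contraction is Doeblin's argument, see \cite{Se}, and the last step is the standard one for subgradient methods, as in \cite{NO15}. These references are given for credit only, and no result from them is assumed.

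Section \ref{sec:prob} states the model. Section \ref{sec:cons} passes to logical time and proves consensus. Section \ref{sec:exact} proves the main theorem and then derives the rates. Section \ref{sec:concl} concludes.

\textbf{Notation}: Points of $\bR^m$ are row vectors, and $\|\cdot\|$ is the Euclidean norm. For a matrix $X$ with rows $X_p$, we write $\oneT X=\sum_pX_p$ and $\|X\|_1=\sum_p\|X_p\|$. If $A$ is nonnegative with column sums at most $\lambda$, the triangle inequality gives $\|AX\|_1\le\lambda\|X\|_1$. If all its column sums equal $1$, then $A$ is column-stochastic and $\oneT AX=\oneT X$. An index in square brackets always denotes a round.

\section{Problem Formulation}\label{sec:prob}
\subsection{The optimization problem}
Let $\cG=(\cV,\cE)$ be a digraph on $\cV=\{1,\ldots,n\}$, and let $\Nout^i$ consist of $i$ and its out-neighbors. Node $i$ holds a function $f_i:\bR^m\to\bR$, and the nodes seek a minimizer of
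\begin{equation}
f(x)=\sum\nolimits_{i=1}^nf_i(x).
\end{equation}
We denote the minimum by $f^\star$, the set of minimizers by $\cX^\star$, and the distance from $x$ to $\cX^\star$ by $d(x)$. The nodes share a nonnegative sequence $\{\rho(k)\}_{k\ge1}$.

\begin{assum}\label{as:1}
\begin{enumerate}[label=(\alph*)]
\item $\cG$ contains a directed path from every node to every other.
\item $\sum_k\rho(k)=\infty$ and $\sum_k\rho(k)^2<\infty$.
\item $\cX^\star\neq\emptyset$, and each $f_i$ is convex with subgradients of norm at most $c$. In particular, $f_i$ is $c$-Lipschitz.
\end{enumerate}
\end{assum}

\subsection{The AsySPA}
Algorithm \ref{alg} restates the method of \cite{ZY}. As in that work, messages are not lost, and each is read at an activation later than the one that sent it. They may arrive out of order, and several nodes may be activated at once. The \emph{self-message} from a node to itself has no delay, so it is read in that node's next update.

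\begin{algorithm}[t]
\caption{The AsySPA \cite{ZY}, at node $i$}\label{alg}
\begin{itemize}[leftmargin=*]
\item \textbf{At time $0$:} choose any $x_i\in\bR^m$, set $z_i=x_i$ and $y_i=l_i=1$, and perform step 3.
\item \textbf{At each later activation:}
\begin{enumerate}[label=\arabic*:]
\item Read and remove all buffered messages $(\widetilde x_p,\widetilde y_p,l_p)$.
\item With $p$ ranging over these messages, compute
\begin{gather*}
w_i=\sum\nolimits_p\widetilde x_p,\quad y_i=\sum\nolimits_p\widetilde y_p,\quad z_i=w_i/y_i,\\
\widetilde l=\max\nolimits_pl_p,\quad \alpha_i=\sum\nolimits_{s=l_i}^{\widetilde l}\rho(s).
\end{gather*}
Pick $g_i\in\partial f_i(z_i)$. Set $x_i=w_i-\alpha_ig_i$ and $l_i=\widetilde l+1$.
\item Send one message $(x_i/|\Nout^i|,\ y_i/|\Nout^i|,\ l_i)$ to each node of $\Nout^i$.
\end{enumerate}
\end{itemize}
\end{algorithm}

\begin{assum}[Activations]\label{as:2}
Successive activations of any one node are at least $\underline\tau>0$ and at most $\bar\tau<\infty$ time units apart.\footnote{We count the initialization as an activation. This loses nothing, since $\underline\tau$ and $\bar\tau$ can be adjusted to cover the $n$ first gaps.}
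\end{assum}

\begin{assum}[Delays]\label{as:3}
Every message arrives within $\tau<\infty$ time units of the activation that sent it.
\end{assum}

These are the hypotheses of \cite[Theorem 3]{ZY}, except that $m$ is arbitrary and $\rho$ need not decrease. They are in force throughout, but Assumption \ref{as:1}(b) is used only where it is mentioned. We fix an arbitrary infinite execution of the algorithm.

\section{Consensus of the AsySPA in Logical Time}\label{sec:cons}
This section shows that delays remain bounded when measured in rounds, rewrites the execution round by round, and deduces consensus.

\subsection{A lemma on rounds}
An \emph{event} $e$ is an initialization or an update, and $t(e)$ is its time. Its \emph{round} $\ell(e)$ is $0$ for an initialization and $\widetilde l$ for an update. The messages sent by $e$ carry the index $\ell(e)+1$, so every update $e'$ satisfies
\begin{equation}\label{eq:clock}
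\ell(e')=1+\max\{\ell(e): e'\text{ reads a message from }e\}.
\end{equation}
A \emph{chain} is a sequence of messages, each sent by the update that reads the previous one. We write $e\prec e'$ if a chain begins with a message sent by $e$ and ends with one read by $e'$. By \eqref{eq:clock}, $e\prec e'$ implies $\ell(e)<\ell(e')$. In particular, the self-messages force the rounds of each node to increase strictly.

Let $H=n(\tau+\bar\tau)$ and $B=n(\lfloor2H/\underline\tau\rfloor+1)$. By Assumption \ref{as:2}, a time interval of length $2H$ contains at most $B$ events.

\begin{lemma}\label{lem:rounds}
Let $e$ and $e'$ be events.
\begin{enumerate}[label=(\alph*)]
\item If $t(e')\ge t(e)+H$, then $e\prec e'$.
\item If $t(e')\le t(e)+H$, then $\ell(e')<\ell(e)+B$.
\item Every message is read fewer than $B$ rounds after it is sent, and $\ell(e')\ge\ell(e)+B$ implies $e\prec e'$.
\end{enumerate}
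\end{lemma}
\begin{IEEEproof}
(a) Every message is read within time $\tau+\bar\tau$. Starting from $e$, follow messages along a path of at most $n-1$ edges to the node of $e'$. This reaches an event of that node earlier than $e'$, from which self-messages lead to $e'$.

(b) We may assume $\ell(e')\ge\ell(e)$. Going backwards from $e'$ by \eqref{eq:clock}, we find an event in each of the rounds $\ell(e'),\ell(e')-1,\ldots,\ell(e)$, none later than $e'$. None is earlier than $t(e)-H$, since by (a) its round would then be less than $\ell(e)$. All of them thus lie within time $H$ of $e$, and $\ell(e')-\ell(e)+1\le B$.

(c) The first claim follows from (b), as $\tau+\bar\tau\le H$. For the second, (b) gives $t(e')>t(e)+H$, and (a) applies.
\end{IEEEproof}

\subsection{Reformulation of the AsySPA via rounds}
Let $0=k_0<k_1<\cdots$ be the rounds of the events of node $i$. Its update in round $k_r$ spends the stepsizes $\rho(s)$ with $s$ in the \emph{block} $\{k_{r-1}+1,\ldots,k_r\}$. These blocks partition the positive integers, and each has fewer than $B$ elements by Lemma \ref{lem:rounds}(c). For $k\ge1$, let
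\[
z_i[k]\quad\text{and}\quad g_i[k]\in\partial f_i(z_i[k])
\]
be the estimate and the subgradient of the update whose block contains $k$. Thus $\{z_i[k]\}$ lists the estimates computed by node $i$ in order, each repeated finitely often.

Let $\cM[k]$ be the finite set of messages that are sent before round $k$ and read in round $k$ or later. It contains exactly one self-message of each node. Define a matrix $A[k]$, with rows $q\in\cM[k+1]$ and columns $p\in\cM[k]$, as follows.
\begin{itemize}
\item If $p$ is read after round $k$, then $A[k]_{pp}=1$.
\item If $p$ is read in round $k$ by node $i$, then $A[k]_{qp}=1/|\Nout^i|$ for each message $q$ sent by that update.
\end{itemize}
All other entries vanish. This matrix is column-stochastic, it has no zero row, and its nonzero entries are at least $1/n$.

Let $\by[k]$, $X[k]$ and $G[k]$ have the rows $\widetilde y_p$, $\widetilde x_p$ and $0$, respectively, for $p\in\cM[k]$, with one exception. If $p$ is the self-message of node $i$ and was sent in round $j$, we put
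\begin{equation}\label{eq:charge}
X[k]_p=\widetilde x_p-\sum_{j<s<k}\rho(s)g_i[s],\qquad G[k]_p=g_i[k].
\end{equation}
In words, the coming step of node $i$ is charged to its self-message, one term per round. This uses a subgradient from a later round, which is harmless because the execution is fixed.

\begin{lemma}\label{lem:sync}
For all $k\ge1$,
\begin{equation}\label{eq:sync}
\begin{aligned}
X[k+1]&=A[k]\big(X[k]-\rho(k)G[k]\big),\\
\by[k+1]&=A[k]\,\by[k].
\end{aligned}
\end{equation}
\end{lemma}
\begin{IEEEproof}
A message that is not read in round $k$ keeps its rows, except that a self-message gains the term $s=k$ in \eqref{eq:charge}. This agrees with \eqref{eq:sync}. Now let node $i$ update in round $k$. It reads its self-message, and $g_i[s]=g_i$ throughout the block. Over the messages read, the rows of $X[k]-\rho(k)G[k]$ therefore sum to $w_i-\alpha_ig_i=x_i$, and those of $\by[k]$ sum to $y_i$. The matrix $A[k]$ splits these sums equally among the messages sent, as does Algorithm \ref{alg}. For the new self-message, the sum in \eqref{eq:charge} is empty.
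\end{IEEEproof}

Put $\bar x[k]=\oneT X[k]/n$ and $\bar g[k]=\frac1n\sum_ig_i[k]$. Summing the rows of \eqref{eq:sync} gives $\oneT\by[k]=\oneT\by[1]=n$ and
\begin{equation}\label{eq:mean}
\bar x[k+1]=\bar x[k]-\rho(k)\bar g[k],\qquad\|\bar g[k]\|\le c.
\end{equation}
Every local function has the same weight in \eqref{eq:mean}, whatever the update rates are.

\subsection{Square-summable disagreement among nodes}
Let $L=3B$ and $\eta=n^{-L}$. We measure disagreement by
\begin{gather*}
E[k]=X[k]-\by[k]\bar x[k],\qquad D[k]=\|E[k]\|_1,\\
\epsilon[k]=\max\nolimits_i\|z_i[k]-\bar x[k]\|.
\end{gather*}

\begin{lemma}\label{lem:cons}
For all $k\ge1$,
\begin{align}
D[k+L]&\le(1-\eta)D[k]+2nc\sum_{s=k}^{k+L-1}\rho(s),\label{eq:D}\\
\epsilon[k]&\le\frac1\eta\sum_{s\ge1,\ |s-k|<B}\big(D[s]+2c\rho(s)\big).\label{eq:eps}
\end{align}
If $\sum_k\rho(k)^2<\infty$, then $\sum_k\epsilon[k]^2<\infty$.
\end{lemma}
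\begin{IEEEproof}
\textbf{Step 1: Positivity.} We claim that every entry of $\Phi=A[k+L-1]\cdots A[k]$ is at least $\eta$. Take $p\in\cM[k]$ and $q\in\cM[k+L]$. By Lemma \ref{lem:rounds}(c), $p$ is read before round $k+B$ and $q$ is sent after round $k+2B$, so some chain begins with $p$ and ends with $q$. It has exactly one message $p_s$ in $\cM[s]$ for each $k\le s\le k+L$. The entry of $A[s]$ in row $p_{s+1}$ and column $p_s$ is at least $1/n$, and hence $\Phi_{qp}\ge n^{-L}$.

It follows that all entries of $\by[k+L]=\Phi\by[k]$ are at least $n\eta$. For $k\le L$, the entries of $\by[k]$ are at least $n^{-k}\ge\eta$ by induction. Thus $y_i\ge\eta$ in every update.

\textbf{Step 2: Contraction.} Let $J$ be the all-ones matrix of the size of $\Phi$. Then $\Phi-\eta J$ is nonnegative with column sums at most $1-\eta$. Since $\oneT E[k]=0$,
\[
\|\Phi E[k]\|_1=\|(\Phi-\eta J)E[k]\|_1\le(1-\eta)D[k].
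\]
By \eqref{eq:sync} and \eqref{eq:mean},
\[
E[s+1]=A[s]\big(E[s]+\rho(s)(\by[s]\bar g[s]-G[s])\big),
\]
where $\|\by[s]\bar g[s]-G[s]\|_1\le2nc$. Applying this for $s=k,\ldots,k+L-1$ gives \eqref{eq:D}, because no $A[s]$ increases $\|\cdot\|_1$.

\textbf{Step 3: The estimates.} Consider the update of node $i$ whose block contains $k$, and let $j$ be its round. By \eqref{eq:charge}, the rows of $E[j]$ that it reads sum to
\[
y_i\big(z_i[k]-\bar x[j]\big)-\big(\alpha_i-\rho(j)\big)g_i[k].
\]
Hence $\|z_i[k]-\bar x[j]\|\le(D[j]+c\alpha_i)/\eta$. Also $\|\bar x[j]-\bar x[k]\|\le c\alpha_i$ by \eqref{eq:mean}. Every $s$ in the block satisfies $|s-k|<B$, so adding the two bounds gives \eqref{eq:eps}.

\textbf{Step 4: Summation.} Let $R^2=\sum_k\rho(k)^2<\infty$ and $S_K^2=\sum_{k\le K}D[k]^2$. By \eqref{eq:D} and the triangle inequality in $\ell^2$,
\[
S_K\le S_{K+L}\le S_L+(1-\eta)S_K+2ncLR.
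\]
So $S_K\le(S_L+2ncLR)/\eta$ for every $K$. Now \eqref{eq:eps} bounds $\epsilon$ by a finite sum of shifts of square-summable sequences.
\end{IEEEproof}

\section{Exact Convergence and Rates}\label{sec:exact}
We can now prove the main theorem of \cite{ZY}.

\begin{theo}\label{th:main}
Under Assumptions \ref{as:1}--\ref{as:3}, there is a point $x^\star\in\cX^\star$ to which the estimate $z_i$ of every node $i\in\cV$ converges.
\end{theo}
\begin{IEEEproof}
Take any $v\in\cX^\star$. The subgradient inequality at $z_i[k]$ and the Lipschitz continuity of $f_i$ give
\begin{align*}
\langle g_i[k],\bar x[k]-v\rangle&\ge f_i(z_i[k])-f_i(v)-c\epsilon[k]\\
&\ge f_i(\bar x[k])-f_i(v)-2c\epsilon[k].
\end{align*}
Let $\gamma[k]=4c\rho(k)\epsilon[k]+c^2\rho(k)^2$. Expanding the square with \eqref{eq:mean}, we obtain
\begin{multline}\label{eq:descent}
\|\bar x[k+1]-v\|^2\le\|\bar x[k]-v\|^2\\
-\frac{2\rho(k)}{n}\big(f(\bar x[k])-f^\star\big)+\gamma[k].
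\end{multline}
By Assumption \ref{as:1}(b), Lemma \ref{lem:cons} and the Cauchy--Schwarz inequality, $\sum_k\gamma[k]<\infty$. Summing \eqref{eq:descent} shows that $\{\bar x[k]\}$ is bounded and that $\sum_k\rho(k)(f(\bar x[k])-f^\star)<\infty$. Since $\sum_k\rho(k)=\infty$, we have $\liminf_kf(\bar x[k])=f^\star$. Some subsequence $\{\bar x[j_r]\}$ therefore converges to a point $x^\star\in\cX^\star$. Summing \eqref{eq:descent} with $v=x^\star$ now yields
\[
\sup_{k\ge j_r}\|\bar x[k]-x^\star\|^2\le\|\bar x[j_r]-x^\star\|^2+\sum_{s\ge j_r}\gamma[s],
\]
and the right side tends to $0$ as $r\to\infty$. Thus $\bar x[k]\to x^\star$. As $\epsilon[k]\to0$, also $z_i[k]\to x^\star$, and this sequence lists all the estimates computed by node $i$ in order.
\end{IEEEproof}

This completes the proof of exact convergence. The same inequalities also give the orders of convergence in \cite[Theorem 4]{ZY}, which are stated in physical time. Let $t_1<t_2<\cdots$ be the times at which at least one node updates, and let $z_i(N)$ be the estimate held by node $i$ just before $t_N$.

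\begin{theo}\label{th:rate}
Replace Assumption \ref{as:1}(b) by $\rho(k)=k^{-a}$ with $a\in[1/2,1]$, and let $i\in\cV$.
\begin{enumerate}[label=(\alph*)]
\item As $N\to\infty$,
\[
\min_{s\le N}f(z_i(s))-f^\star=
\begin{cases}
O(\ln N/\sqrt N),&a=\frac12,\\
O(N^{a-1}),&\frac12<a<1,\\
O(1/\ln N),&a=1.
\end{cases}
\]
\item If $f(x)-f^\star\ge c_hd(x)^{1/\theta}$ on $\bR^m$ for some $c_h>0$ and $\theta\in(0,1]$, then $d(z_i(N))^2=O(N^{-2\theta a})$.
\end{enumerate}
\end{theo}

\begin{remark}
We do not claim the explicit constants displayed in \cite[Theorem 4(a)]{ZY}, which need a correction for small $c$. Take $f_i(x)=c|x-1|$ and zero initial values, fix the schedule and the horizon, and let $c\to0$. The optimality gap is then $nc(1-O(c))$, whereas the displayed bound is $O(c^2)$.
\end{remark}

\begin{IEEEproof}[Proof of Theorem \ref{th:rate}]
For $k\ge2L/\eta$ we have $\rho(k)/\rho(k+L)\le1+\eta/2$, so \eqref{eq:D} gives
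\[
\frac{D[k+L]}{\rho(k+L)}\le\Big(1-\frac\eta2\Big)\frac{D[k]}{\rho(k)}+4ncL.
\]
Hence $D[k]=O(\rho(k))$. By \eqref{eq:eps}, $\epsilon[k]=O(\rho(k))$, and so $\gamma[k]\le C\rho(k)^2$ for a constant $C$. Inequality \eqref{eq:descent} remains valid, as it did not use Assumption \ref{as:1}(b).

Next, let $K$ be the round of the last event of node $i$ before $t_N$. That event is within time $\bar\tau\le H$ of $t_N$. By Lemma \ref{lem:rounds}(b), all updates up to time $t_N$ have rounds below $K+B$. A round has at most $n$ updates, so $K>N/n-B$. For large $N$, we thus have $z_i(N)=z_i[K]$, and $z_i[1],\ldots,z_i[K]$ all occur among $z_i(1),\ldots,z_i(N)$. It suffices to prove both bounds in terms of rounds.

(a) Sum \eqref{eq:descent} and use $f(z_i[k])\le f(\bar x[k])+nc\epsilon[k]$ to get
\begin{multline*}
\min_{k\le K}f(z_i[k])-f^\star\\
\le\frac{n\,d(\bar x[1])^2+n\sum_{k\le K}\big(6c\rho(k)\epsilon[k]+c^2\rho(k)^2\big)}{2\sum_{k\le K}\rho(k)}.
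\end{multline*}
The right side is $O\big(\sum_{k\le K}k^{-2a}/\sum_{k\le K}k^{-a}\big)$, as required.

(b) The case $\cX^\star=\bR^m$ is trivial. Otherwise the closed convex set $\cX^\star$ lies in a half-space, so $d$ is unbounded. Then $c_hd^{1/\theta}\le f-f^\star\le nc\,d$ forces $\theta=1$. Put $d_k=d(\bar x[k])$ and $\nu=c_h/(2n)$. With $v$ the point of $\cX^\star$ nearest to $\bar x[k]$, \eqref{eq:descent} gives
\[
d_{k+1}^2\le d_k^2-4\nu\rho(k)d_k+C\rho(k)^2.
\]
If $2\nu d_k\ge C\rho(k)$, the right side is at most $(d_k-\nu\rho(k))^2$. If not, we use $d_{k+1}\le d_k+c\rho(k)$. In both cases, with $M=\nu+c+C/(2\nu)$,
\[
d_{k+1}\le\max\{d_k-\nu\rho(k),\ M\rho(k)\}.
\]
Choose $j$ such that $M\rho(k-1)\le(M+\nu)\rho(k)$ for all $k>j$. By induction on $k\ge j$,
\[
d_{k+1}\le\max\Big\{d_j-\nu\sum\nolimits_{s=j}^k\rho(s),\ M\rho(k)\Big\}.
\]
The first term is eventually negative. Therefore $d(z_i[k])\le d_k+\epsilon[k]=O(k^{-a})$.
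\end{IEEEproof}

\section{Conclusions}\label{sec:concl}
Read in the order of its own counter, the AsySPA is a synchronous push-sum recursion whose average follows an ordinary inexact subgradient method. This gives its exact convergence and its orders of convergence by elementary arguments. The timing assumptions enter the proof of Theorem \ref{th:main} only through Lemma \ref{lem:rounds}(c), so the theorem also holds for any other schedule with the two properties stated there.

\end{document}
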